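\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\diag}{\operatorname{Diag}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp Asymptotic Minimax Inference on Variance Components in Ultra-High-Dimensional Gaussian Linear Mixed-Effects Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penalized likelihood methods for mixed models estimate the variance components together with a sparse vector of fixed effects. Their oracle properties require every non-zero fixed effect to be strong. We determine, with sharp asymptotic constants, what can be learned about the variance components without this requirement. The model is Gaussian, at most $s$ of the $p$ fixed effects are non-zero, the bound $s$ is known, the sample size and all variance ratios are $p^{o(1)}$, and risks are taken in the worst case over the fixed-effect design. To first order, the fixed effects can imitate any inflation of the covariance matrix that raises its log-determinant by less than $2s\log p$. In testing one covariance matrix against another, they can do no more harm than this. We obtain the minimax power for an arbitrary pair of covariance matrices, up to a factor $1\pm\eps$ in the budget $2s\log p$. For models with a fixed number of variance parameters, we obtain the minimax length of equal-tailed confidence intervals for each variance component, at interior points satisfying an identifiability condition. It is attained by a version of Rao's MINQUE with a clipped spectrum. Likelihood can do worse even in rate: in a random-intercept model with power-law group sizes and known error variance, every stationary point of the SCAD or $L_1$ penalized likelihood, tuned at or above the universal level, misses the minimax rate for a small random-intercept variance.
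\end{abstract}

\section{Introduction}\label{SEC:intro}

Longitudinal and multicenter studies are usually analyzed through linear mixed models. With $I$ groups of sizes $n_1,\ldots,n_I$ and $n=\sum_i n_i$, the response vector of group $i$ is modeled as
$$
y_i=X_i\beta+Z_ib_i+\epsilon_i,\qquad b_i\sim N_q(0,\Psi),\quad \epsilon_i\sim N_{n_i}(0,\sigma^2\Id),
$$
with all random terms independent. Stacking the groups gives
\begin{equation}
y\sim N_n(X\beta,V),\qquad V\in\cV,\qquad \|\beta\|_0\le s,
\label{EQ:model}
\end{equation}
where $X$ is a known $n\times p$ matrix, $\|\beta\|_0$ counts the non-zero coefficients, and $\cV$ is a set of positive definite matrices that depend linearly on $(\Psi,\sigma^2)$. We work directly with (\ref{EQ:model}). It also covers crossed random effects and kinship models, and it allows arbitrary group sizes.

In genomic applications $p$ is far larger than $n$, and the fixed effects have to be selected. Schelldorfer, B\"uhlmann and van de Geer (2011) used an $L_1$ penalized likelihood for this purpose. Fan and Li (2012) used non-concave penalties, such as the SCAD penalty of Fan and Li (2001), with a proxy in place of $V$. Ghosh and Thoresen (2016) argued that the variance components should be estimated jointly with $\beta$. Their oracle result for non-polynomial dimensionality gives a local optimum whose variance estimates have the classical normal limit, provided that all non-zero coefficients are large. Without such an assumption, weak covariates and random effects compete to explain the same variation. In their own data analysis, with 52 subjects and 506 baseline gene expressions, about 30 genes were selected and the random-intercept variance was estimated as zero. This raises the question of how much the data can say about $V$ at all.

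The available answers for mixed models give rates, or concern the range in which selection has no first-order cost. Law and Ritov (2019) obtained tests and intervals at the parametric rate for general $X$, when $s\log p=o(\sqrt n)$ and the random-effect design is suitably balanced. Li, Cai and Li (2019) gave variance estimators that are rate optimal under certain conditions, with lower bounds for Gaussian covariates having independent rows. More is known for $V=\sigma^2\Id$. Fan, Guo and Hao (2012) described the bias in $\hat\sigma^2$ caused by spurious correlation. Verzelen and Gassiat (2018) identified the rate $n^{-1/2}+s\log p/n$ for the proportion of explained variation in the sparse regime, and Verzelen (2012) showed that an unknown variance is exponentially costly once $s\log p\gg n$. The closest sharp result is due to Reeves, Xu and Zadik (2019). For an i.i.d.\ Gaussian design, binary coefficients, $s\le p^{1/2-\delta}$ and a large signal-to-noise ratio, they showed that a sparse signal is indistinguishable from additional white noise below the threshold $n\log(1+\mathrm{SNR})=2s\log(p/s)$.

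In this paper we solve the problem for general covariance structures, with sharp constants. We assume that $s$ is known and that $n$ and all variance ratios in the model are $p^{o(1)}$, and we take the worst case over $X$ and $\beta$. The answer is governed by the number
$$
t=2s\log p .
$$
Our contributions are the following.

First, we find the minimax power for testing any $V_0$ against any $V_1$. Take the logarithms of the eigenvalues of $V_0^{-1}V_1$, and clip the most extreme ones until a total amount $t$ has been removed on each side, or nothing is left on that side. Let $D_t$ be the Euclidean norm of what remains. Up to a factor $1\pm\eps$ in $t$, the minimax power at level $\alpha$ is $\Phi(D_t/\sqrt2-z_\alpha)+o(1)$. This one formula covers the parametric regime, the regime dominated by selection bias, and the regime in which $V$ cannot be estimated consistently.

Second, when the number of variance parameters is fixed, we construct one confidence set that separates all pairs beyond this limit, up to a logarithmic term. Under an identifiability condition, we then find the minimax length of equal-tailed intervals for any variance component at interior points. The optimal estimator is a quadratic form that minimizes a weighted sum of operator and Frobenius norms. Likelihood corresponds to minimizing the Frobenius norm alone.

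Third, we make these results explicit. For $I$ groups of fixed size $m$ and $t/I\to\kappa>0$, the threshold for detecting a random intercept of variance $\psi$ is $\log(1+m\psi/\sigma^2)=\kappa m/(m-1)$. For power-law group sizes, known $\sigma^2$ and $t=o(I)$, we find the minimax rate for a small $\psi$. Penalized likelihood with a tuning parameter at or above the universal level misses this rate by a factor that can be a power of $I$.

Several ideas are borrowed. Clipping and least favorable pairs come from robust testing (Huber, 1965, 1968; Huber and Strassen, 1973); here they act on the spectrum of a covariance ratio. Our lower bound iterates the soft-covering argument of Wyner (1975) and Han and Verd\'u (1993), using unequal blocks as in sparse superposition codes (Joseph and Barron, 2014; Venkataramanan, Sarkar and Tatikonda, 2014). The confidence set is a tournament in the manner of Le Cam and of Birg\'e (2006). The interval combines the MINQUE principle of Rao (1971) with a duality of the kind used by Donoho (1994).

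Section \ref{SEC:method} defines the procedures and Section \ref{SEC:theory} states the main results. Section \ref{SEC:comp} shows how a penalized fit can replace the subset searches. Section \ref{SEC:illus} compares the optimal rate with penalized likelihood, and Section \ref{SEC:concl} discusses the limitations. All proofs are in the Appendix.

\section{Clipped Quadratic Forms for Testing and Estimation}\label{SEC:method}

We write $\cM=\{X\beta:\|\beta\|_0\le s\}$, $z_\alpha=\Phi^{-1}(1-\alpha)$ and $a^\pm=\max(\pm a,0)$. A symmetric matrix $B$ has positive and negative parts $B_+$ and $B_-$, operator norm $\|B\|$ and Frobenius norm $\|B\|_F$. For vectors, $\|\cdot\|$ is the Euclidean norm.

\subsection{A Clipped Distance and the Associated Test}\label{SEC:test}

For positive definite $V_0,V_1$, let $x=(x_1,\ldots,x_n)$ be the logarithms of the eigenvalues of $V_0^{-1}V_1$. Then $\rho(V_0,V_1)=\|x\|_\infty$ is a metric. It is the smallest $L$ with $e^{-L}V_0\preceq V_1\preceq e^LV_0$. For a budget $b>0$, define
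\begin{equation}
D_b(V_0,V_1)=\min_{u\in\mathcal C_b}\|x-u\|,\qquad
\mathcal C_b=\Big\{u\in\mathbb R^n:\sum_iu_i^+\le b,\ \sum_iu_i^-\le b\Big\}.
\label{EQ:D}
\end{equation}
This quantity is symmetric in $V_0,V_1$ and non-increasing in $b$. The minimization splits into projections of $x^+$ and $x^-$ onto an $\ell_1$ ball, which are soft thresholdings. Let $\tau_\pm$ be the smallest non-negative numbers with $\sum_i(x_i^\pm-\tau_\pm)^+\le b$. Then
\begin{equation}
D_b=\|c\|,\qquad c_i=\max\{-\tau_-,\min(x_i,\tau_+)\}.
\label{EQ:clip}
\end{equation}

After a linear transformation of $y$ and $X$, we may assume that $V_0=\Id$ and $V_1=\diag\{e^{x_i}\}$. In these coordinates our test rejects $V_0$ for large values of
\begin{equation}
T_b=\min_{\mu\in\cM}\sum_ic_i^+(y_i-\mu_i)^2-\min_{\mu\in\cM}\sum_ic_i^-e^{-x_i}(y_i-\mu_i)^2-\sum_ic_i+\sum_i(c_i^-)^2 .
\label{EQ:T}
\end{equation}
The sparse mean is fitted twice, once where $V_1$ exceeds $V_0$ and once where $V_0$ exceeds $V_1$. Clipping prevents a small set of directions, which a few covariates could fit, from dominating the statistic.

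\subsection{The Clipped Estimator of a Variance Component}\label{SEC:est}

Suppose that $\cV$ lies in a linear space $\cL$ of symmetric matrices. Let $\varphi$ be a non-zero linear functional on $\cL$, such as $\sigma^2$ or an entry of $\Psi$. The matrices of unbiased quadratic forms in the noise make up the affine space
$$
\mathcal Q=\{Q=Q^T:\ \tr(QA)=\varphi(A)\mbox{ for all }A\in\cL\}.
$$
Fix $\alpha\in(0,1)$ and put $z=z_{\alpha/2}$. With $B=V^{1/2}QV^{1/2}$, define
\begin{equation}
f_V(Q)=t\,(\|B_+\|+\|B_-\|)+\sqrt8\,z\,\|B\|_F,\qquad r(V)=\min_{Q\in\mathcal Q}f_V(Q).
\label{EQ:r}
\end{equation}
For $t=0$ the minimizer is MINQUE, which is the local form of maximum likelihood, and $r(V)$ is the length of the efficient Wald interval. For $t>0$ the optimal $B$ is proportional to an element of $V^{-1/2}\cL V^{-1/2}$ with its eigenvalues clipped as in (\ref{EQ:clip}); see Remark \ref{REM:clip}.

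Let $\tilde V\in\cV$ be a pilot estimate and let $\delta_n>0$. Round $\tilde V$ to a nearest point $U$ of a fixed maximal $\delta_n$-separated subset of $(\cV,\rho)$. Let $Q$ minimize $f_U$ over $\mathcal Q$, and put
$$
B_U=U^{1/2}QU^{1/2},\qquad a_\pm=\|(B_U)_\pm\|,\qquad Q^{\pm}=U^{-1/2}(B_U)_\pm U^{-1/2}.
$$
The estimator is
\begin{equation}
\hat\varphi=\min_{\mu\in\cM}(y-\mu)^TQ^+(y-\mu)-\min_{\mu\in\cM}(y-\mu)^TQ^-(y-\mu)+\frac t2(a_+-a_-),
\label{EQ:est}
\end{equation}
and for a small fixed $\eps>0$ the interval is
\begin{equation}
\hat\varphi\ \pm\ (1+\eps/2)\,r(U)/2 .
\label{EQ:CI}
\end{equation}

\section{Theoretical Results: Minimax Power and Interval Length}\label{SEC:theory}

All limits are taken as $n\to\infty$, and $s$, $p$, $X$, $\cV$ and $\varphi$ may depend on $n$. The design $X$ ranges over all $n\times p$ matrices and $\beta$ over all vectors with $\|\beta\|_0\le s$. Procedures may depend on $X$ and $s$.

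\bigskip\noindent
\textbf{Assumptions on the model:}
\begin{itemize}
\item[(A1)] $s\ge1$, $p\to\infty$ and $\log s=o(\log p)$.
\item[(A2)] There is a sequence $L_n=o(\log p)$ with $\rho(U,V)\le L_n$ for all $U,V\in\cV$.
\item[(A3)] $\cV$ lies in a linear space $\cL$ of fixed dimension $K$, and $L_n\ge\log n$.
\end{itemize}

Suppose that $\log p\asymp n^a$ for some $a\in(0,1)$, $s\le n$, and $q$ is fixed. Then all three assumptions hold for the grouped model as soon as $\sigma^2$, $\sigma^{-2}$, $\|\Psi\|$ and $\|Z_i\|$ are bounded by a power of $n$. No eigenvalue condition on $X$ and no lower bound on the signal is imposed.

\subsection{An Arbitrary Pair of Covariance Matrices}

For $V_0,V_1\in\cV$, define the minimax power as
$$
\pi(\alpha)=\inf_X\ \sup\Big\{\inf_\beta E_{\beta,V_1}\chi\ :\ \chi\mbox{ is a test with }\sup_\beta E_{\beta,V_0}\chi\le\alpha\Big\}.
$$

\begin{theorem}[Minimax power]\label{THM:power}
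Under (A1) and (A2), for all fixed $\alpha,\eps\in(0,1)$ and any sequences $V_0,V_1\in\cV$,
$$
\Phi\Big(\frac{D_{(1+\eps)t}(V_0,V_1)}{\sqrt2}-z_\alpha\Big)-o(1)\ \le\ \pi(\alpha)\ \le\
\Phi\Big(\frac{D_{(1-\eps)t}(V_0,V_1)}{\sqrt2}-z_\alpha\Big)+o(1).
$$
\end{theorem}

The first inequality comes from the statistic (\ref{EQ:T}). The second comes from the following fact. If $W\succeq V$ and $\log\det W-\log\det V\le(1-\eps)t$, then for a suitable design and prior on $\beta$, the mixture of the laws $N_n(X\beta,V)$ is close to $N_n(0,W)$ in total variation. So sparse fixed effects act as a contamination of the covariance matrix, whose size is measured by the log-determinant.

\begin{remark}
The least favorable designs are realizations of matrices with independent Gaussian columns. If $V_0$ and $V_1$ are block diagonal, the covariates are also independent across groups. For the lower bound in part 1 of Proposition \ref{PROP:bal} below, they are, after rescaling the columns, i.i.d.\ group-level covariates together with i.i.d.\ covariates centered within groups.
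\end{remark}

\subsection{General Models with a Fixed Number of Variance Parameters}

The next theorem shows that all pairs can be handled at once. It does not require $V$ to be consistently estimable.

\begin{theorem}[Optimal confidence set]\label{THM:set}
Assume (A1)--(A3).
\begin{enumerate}
\item For each fixed $\eps>0$ there is a confidence set $\hat{\mathcal S}\subset\cV$ such that
$\inf_{X,\beta,V}P_{\beta,V}(V\in\hat{\mathcal S})\to1$ and, for all large $n$,
$$
D_{(1+\eps)t}(U,U')\le9\sqrt{KL_n}\qquad\mbox{for all }U,U'\in\hat{\mathcal S}.
$$
\item Let $\eps\in(0,1)$, and let $V_0,V_1\in\cV$ satisfy $D_{(1-\eps)t}(V_0,V_1)=O(1)$. For every set with the above coverage property, there are sequences $X$ and $\beta$ for which the set contains both $V_0$ and $V_1$ with $P_{\beta,V_1}$-probability tending to one.
\end{enumerate}
\end{theorem}

For polynomially bounded parameters, the term $\sqrt{KL_n}$ is of order $\sqrt{\log n}$. It does not appear in the length of intervals for single components. These we study on a subset $\cV_0\subset\cV$ where $V$ can be estimated with vanishing relative error.

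\bigskip\noindent
\textbf{Assumption on identifiability:}
\begin{itemize}
\item[(A4)] There is a positive sequence $\delta_n\to0$ such that $\rho(V,U)\le\delta_n$ whenever $V\in\cV_0$, $U\in\cV$ and $D_{2t}(V,U)\le9\sqrt{KL_n}$.
\end{itemize}

By part 2 of Theorem \ref{THM:set}, a condition of this form is necessary for uniform consistency in $\rho$, with $(1-\eps)t$ in place of $2t$ and a constant in place of $9\sqrt{KL_n}$.

We call an interval $[\underline\varphi,\overline\varphi]$ \emph{valid} if each of $P(\underline\varphi>\varphi(V))$ and $P(\overline\varphi<\varphi(V))$ is at most $\alpha/2+o(1)$. We say that it has \emph{length at most} $\ell(V)$ if $P(\overline\varphi-\underline\varphi\le\ell(V))\to1$. Both properties are required uniformly over $X$, $\beta$ and $V\in\cV_0$.

\begin{theorem}[Minimax interval length]\label{THM:CI}
Assume (A1)--(A4) and fix $\alpha,\eps\in(0,1)$.
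\begin{enumerate}
\item Take as pilot any element of the set $\hat{\mathcal S}$ of Theorem \ref{THM:set} constructed with budget $2t$. Then the interval (\ref{EQ:CI}) is valid and has length at most $(1+\eps)r(V)$.
\item Suppose that, for some sequence $V\in\cV_0$, the set $\cV_0$ contains every positive definite $U\in\cL$ with $\rho(U,V)\le2\delta_n$. Then no valid interval has length at most $(1-\eps)r(\cdot)$, even if both properties are required only on this neighborhood.
\end{enumerate}
\end{theorem}

Thus $r(V)$ is the local minimax length at every such point, and one data-driven interval attains it at all of them.

\subsection{Balanced Mixed-Effect Models}

Consider first $I$ groups of size $m\ge2$ with a random intercept of variance $\psi$, where $n^{-1}\le\sigma^2\le n$ and $0\le\psi\le n$. The matrix $V$ has eigenvalue $\omega=\sigma^2+m\psi$ with multiplicity $I$, and eigenvalue $\sigma^2$ with multiplicity $n-I$.

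\begin{proposition}\label{PROP:bal}
\begin{enumerate}
\item In this model, let $m$ be fixed, $\log n=o(\log p)$ and $t/I\to\kappa\in(0,\infty)$. Consider testing $\psi=0$ against $\psi/\sigma^2\ge\vartheta$, where $\vartheta>0$ is fixed and $\sigma^2$ is unknown. If $\log(1+m\vartheta)>\kappa m/(m-1)$, there is a test whose two error probabilities tend to zero uniformly over all designs and parameters. If $\log(1+m\vartheta)<\kappa m/(m-1)$, there are designs on which every test of level $\alpha$ has worst-case power at most $\alpha+o(1)$.

\item More generally, assume (A1)--(A3) with $V=\sum_{k=1}^K\omega_kP_k$, where $P_1,\ldots,P_K$ are orthogonal projections of ranks $\nu_k$ that span $\cL$ and sum to $\Id$. If $t=o(\min_k\nu_k)$, then (A4) holds with $\cV_0=\cV$. For $\varphi(V)=\sum_kg_k\omega_k$,
$$
r(V)=t\Big(\max_k\frac{g_k^+\omega_k}{\nu_k}+\max_k\frac{g_k^-\omega_k}{\nu_k}\Big)+\sqrt8\,z\Big(\sum_k\frac{g_k^2\omega_k^2}{\nu_k}\Big)^{1/2}.
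$$
\end{enumerate}
\end{proposition}

For $t=o(I)$ and fixed $\sigma^2,\psi>0$, the minimax length for $\psi$ is therefore
$$
\frac{2s\log p}{m}\Big(\frac{\omega}{I}+\frac{\sigma^2}{n-I}\Big)+\frac{\sqrt8\,z}{m}\Big(\frac{\omega^2}{I}+\frac{\sigma^4}{n-I}\Big)^{1/2}.
$$
The second term is the length available to an oracle that knows $\beta$. The oracle length can be attained uniformly if and only if $s\log p=o(\sqrt I)$, however large the groups are. The case $K=1$ gives the sharp length $\sigma^2(2s\log p/n+\sqrt8z/\sqrt n)$ for the error variance of a sparse linear regression with $t=o(n)$.

\section{Computation from a Penalized Fit}\label{SEC:comp}

The problem (\ref{EQ:r}) is convex and does not involve $X$. The minimizations in (\ref{EQ:est}), however, are best-subset searches. They can be avoided when a good penalized estimate $\hat\beta$ and a pilot $\tilde V$ are available. With $U$ and $Q$ as in Section \ref{SEC:est}, put
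$$
\check\varphi=(y-X\hat\beta)^TQ(y-X\hat\beta),\qquad h=V^{-1/2}X(\hat\beta-\beta).
$$
The estimates $\hat\beta$ and $\tilde V$ may be computed from the same data.

\begin{proposition}\label{PROP:plug}
Assume (A1)--(A3), and consider any sequence $(X,\beta,V)$.
\begin{enumerate}
\item Suppose that $\rho(\tilde V,V)=O_P(1)$, $\|\hat\beta\|_0=O_P(s)$ and $\|h\|^2=O_P(t)$. If the pilot is rounded at scale one, then $\check\varphi-\varphi(V)=O_P(r(V))$.
\item Suppose that $P(\rho(\tilde V,V)\le\delta_n)\to1$ for the rounding scale $\delta_n\to0$, that $\hat\beta$ has $o_P(s)$ false positives, and that $\|h\|^2\le(1+o_P(1))t$. Then, along this sequence, the conclusion of part 1 of Theorem \ref{THM:CI} holds with $\check\varphi-t(a_+-a_-)/2$ in place of $\hat\varphi$.
\end{enumerate}
\end{proposition}

The conditions on $\hat\beta$ in part 1 are the usual guarantees for penalized estimators under restricted and sparse eigenvalue conditions (see Bickel, Ritov and Tsybakov, 2009). When they hold, the selection step of an existing method can be kept, and only the final estimating equation for the variance components has to be changed.

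\section{An Illustration with Unbalanced Groups}\label{SEC:illus}

Changing that equation can change the rate. Consider a random-intercept model with known $\sigma^2=1$, $0\le\psi\le n$, and group sizes
$$
n_i=\lceil2(I/i)^\gamma\rceil,\qquad i=1,\ldots,I,
$$
for a fixed $\gamma\in(1/2,1)$. There are a few large groups and many small ones, and $n\asymp I$. Let $l_n$ be the log-likelihood, and let $p_\lambda$ be the $L_1$ or SCAD penalty. The objective function of Ghosh and Thoresen (2016) becomes
\begin{equation}
-l_n(\beta,\psi)+n\sum_{j=1}^pp_\lambda(|\beta_j|).
\label{EQ:pen}
\end{equation}
The columns of $X$ are scaled to have squared norm $n$, so that the universal penalty level is $\sqrt{2\log p/n}$.

\begin{proposition}\label{PROP:unbal}
In this model, let $\log n=o(\log p)$ and $t=o(I)$, and put
$$
\psi^*=\max\{t^{2\gamma-1}I^{-\gamma},\ t/I\}.
$$
\begin{enumerate}
\item There is an estimator of $\psi$ with error $O_P(\psi^*)$, uniformly over $X$, $\beta$ and $0\le\psi\le(t/I)^\gamma$. For testing $\psi=0$ against any $\psi=o(\psi^*)$, we have $\pi(\alpha)\to\alpha$.
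\item There are a constant $c_0>0$ and sequences $X$ and $\beta$ with the following property. If the true value is $\psi=0$, then with probability tending to one, every stationary point of (\ref{EQ:pen}), for every $\lambda\ge\sqrt{2\log p/n}$, has $\hat\psi\ge c_0(t/I)^\gamma$.
\end{enumerate}
\end{proposition}

So $\psi^*$ is the minimax rate on this range, and penalized likelihood exceeds it by a factor of order at least $\min(t,I/t)^{1-\gamma}\to\infty$. For $\gamma=3/4$ and $t\asymp\sqrt I$, the minimax rate is $I^{-1/2}$, whereas the likelihood error is at least of order $I^{-3/8}$. Likelihood gives the most weight to the large groups, and a few weak covariates can imitate their random intercepts. The example does not contradict the oracle results, since its non-zero coefficients lie below the selection threshold.

\section{Discussion and Concluding Remarks}\label{SEC:concl}

In the regime studied here, the cost of unknown sparse fixed effects for inference on $V$ is a log-determinant budget of $2s\log p$, and the optimal response is to clip the spectrum of the classical quadratic forms. For a random intercept, this budget has to be compared with the number of groups. In the data analysis of Ghosh and Thoresen (2016), taking the selected model size as $s$ gives a budget about seven times the number of subjects. Our results are asymptotic and worst-case, so they do not apply literally to these data. They do suggest caution in interpreting the estimated variance of zero.

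Several questions remain open. Particular designs can be easier than the worst case. We have not determined the constants when $s$ is a power of $p$, and we have not treated adaptation to an unknown $s$ or non-Gaussian random effects. Finally, the procedures that work for every design use subset searches, while Proposition \ref{PROP:plug} relies on an accurate penalized fit and pilot.

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Theorem \ref{THM:power}}

We use two properties of (\ref{EQ:clip}). If $\tau_+>0$, the vector $x^+-c^+$ has sum $b$ and is supported where $c_i=\tau_+$. If $\tau_+=0$, then $c^+=0$. The same holds on the negative side, so
\begin{equation}
\sum_ic_i^\pm x_i^\pm=\sum_i(c_i^\pm)^2+\tau_\pm b .
\label{EQ:F1}
\end{equation}
Next, let $b'<b$, and let $c'$ be the clipped vector at budget $b'$. If $\tau_+>0$, then $c'^+-c^+$ is non-negative, has sum $b-b'$, and is supported where $c_i'\ge\tau_+$. Hence $\|c'\|^2\ge\sum_ic_i'^+(c_i'^+-c_i^+)\ge\tau_+(b-b')$. Treating $\tau_-$ in the same way gives
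\begin{equation}
\|c\|_\infty\le D_{b'}^2/(b-b').
\label{EQ:F2}
\end{equation}

The first lemma limits how much excess variance a sparse fit can remove.

\begin{lemma}\label{LEM:fit}
Let $\xi\sim N_n(0,\Id)$, $w_i\in[0,1]$, $x_i\in[0,L]$, $\eta\in(0,1)$ and $u>0$. Let $\mathcal H$ be a union of at most $p^s$ affine subspaces of dimension at most $s$. With probability at least $1-e^{-u}$,
$$
\min_{h\in\mathcal H}\sum_iw_ie^{x_i}(\xi_i-h_i)^2\ \ge\ \sum_iw_i\xi_i^2+\sum_iw_ix_i-\frac{t+s\{L+\log(1/\eta)\}+2u}{1-\eta}.
$$
\end{lemma}

\noindent\textbf{Proof.}
Put $v_i=(1-\eta)w_i$, $A=\diag\{v_ie^{x_i}\}$ and $C=\diag\{1-v_i\}$. For one subspace $h_0+E$, let $\Pi$ be the orthogonal projection onto $A^{1/2}E$, and let $G=A^{1/2}(\Id-\Pi)A^{1/2}$. Then
$$
R=\min_{h\in h_0+E}(\xi-h)^TA(\xi-h)=(\xi-h_0)^TG(\xi-h_0).
$$
The function $\xi^TC\xi+R$ is a non-negative quadratic in $\xi$ with quadratic part $C+G$. Completing the square gives
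$$
E\exp\Big\{\frac12\sum_iv_i\xi_i^2-\frac R2\Big\}=(2\pi)^{-n/2}\int e^{-(\xi^TC\xi+R)/2}\,d\xi\le\det(C+G)^{-1/2}.
$$
The diagonal matrix $N=C+A$ has entries $1-v_i+v_ie^{x_i}\in[e^{v_ix_i},e^L]$. The matrix $N^{-1/2}(C+G)N^{-1/2}$ differs from $\Id$ by a matrix of rank at most $s$, and it is at least $N^{-1}C\succeq\eta e^{-L}\Id$. Therefore
$$
\det(C+G)\ge\exp\Big(\sum_iv_ix_i\Big)(\eta e^{-L})^s .
$$
By Markov's inequality, outside an event of probability $p^{-s}e^{-u}$,
$$
\sum_iv_i\xi_i^2-R\le-\sum_iv_ix_i+s\{L+\log(1/\eta)\}+t+2u .
$$
Take a union bound over the subspaces and divide by $1-\eta$. \hfill$\Box$

\medskip
We apply the lemma with $L=L_n$, $\eta=1/\log p$ and a sequence $u\to\infty$ with $u=o(\log p)$. Its last term is then a number $\bar t=(1+o(1))t$. In the next lemma, $\xi$ is the standardized noise under the true hypothesis, in the coordinates of (\ref{EQ:T}), and $S=\sum_ic_i(\xi_i^2-1)$.

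\begin{lemma}\label{LEM:T}
For every $X$, $\beta$ and $b>0$, with probability at least $1-e^{-u}$,
$$
T_b\le S-\tau_-(b-\bar t)\ \mbox{ under }V_0,\qquad
T_b\ge S+D_b^2+\tau_+(b-\bar t)\ \mbox{ under }V_1 .
$$
\end{lemma}

\noindent\textbf{Proof.}
Under $V_1$ we have $y_i=(X\beta)_i+e^{x_i/2}\xi_i$. Evaluating the second minimum in (\ref{EQ:T}) at $X\beta$ bounds it by $\sum_ic_i^-\xi_i^2$. If $\tau_+>0$, apply Lemma \ref{LEM:fit} with weights $c_i^+/\tau_+$, exponents $x_i^+$ and $\mathcal H=V_1^{-1/2}(\cM-X\beta)$. By (\ref{EQ:F1}), the first minimum is at least
$$
\sum_ic_i^+\xi_i^2+\sum_i(c_i^+)^2+\tau_+(b-\bar t).
$$
This is trivially true if $\tau_+=0$. The second claim follows.

Under $V_0$ the first minimum is at most $\sum_ic_i^+\xi_i^2$. The same argument, with weights $c_i^-/\tau_-$ and exponents $x_i^-$, bounds the second minimum below by $\sum_ic_i^-\xi_i^2+\sum_i(c_i^-)^2+\tau_-(b-\bar t)$. \hfill$\Box$

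\medskip
The third lemma shows that the budget can actually be spent.

\begin{lemma}\label{LEM:mask}
Let $V\preceq W$ be positive diagonal matrices with $\log\det(V^{-1}W)\le2(1-\eps)s\log M$, where $\eps\in(0,1)$ and $M$ is a positive integer. There are an $n\times sM$ matrix $X$ and a prior on vectors $\beta$ with $\|\beta\|_0=s$ such that the mixture of the laws $N_n(X\beta,V)$ is within total variation $2sM^{-\eps^2/8}$ of $N_n(0,W)$.
\end{lemma}

\noindent\textbf{Proof.}
First let $s=1$. Draw the columns $g_1,\ldots,g_M$ independently from $N_n(0,W-V)$, and let $\beta$ select one of them uniformly, with coefficient one. Let $\phi_V$ denote the $N_n(0,V)$ density. The expected $L_1$ distance between the two densities is $E|M^{-1}\sum_j\ell_j-1|$, where $\ell_j=\phi_V(y-g_j)/\phi_W(y)$ and $y\sim N_n(0,W)$ is independent of the columns. Given $y$, the $\ell_j$ are i.i.d.\ with mean one. Truncating them at a level $H$ and bounding the variance of the truncated part gives, for $\theta\in(0,1)$,
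\begin{equation}
E\Big|M^{-1}\sum_j\ell_j-1\Big|\le\sqrt{H/M}+2H^{-\theta}E\ell_1^{1+\theta}.
\label{EQ:soft}
\end{equation}

Scale the coordinates so that $V=\Id$ and $W=\diag\{\omega_i\}$, and put $J=\frac12\sum_i\log\omega_i$. Then $E\ell_1^{1+\theta}$ is the expectation of $\ell_1^\theta$ when $y=g_1+\xi$, with $\xi$ standard normal and independent of $g_1$. Under this law,
$$
\log\ell_1=J+\frac12\sum_i(y_i^2/\omega_i-\xi_i^2).
$$
The standard normal variables $y_i/\sqrt{\omega_i}$ and $\xi_i$ have correlation $\omega_i^{-1/2}$, and their sum and difference are independent. So $\frac12(y_i^2/\omega_i-\xi_i^2)$ is $(1-1/\omega_i)^{1/2}$ times a product of two independent standard normal variables. Since $1-\theta^2a\ge(1-a)^{\theta^2}$ for $a\in[0,1]$,
$$
E\ell_1^{1+\theta}=e^{\theta J}\prod_i\{1-\theta^2(1-1/\omega_i)\}^{-1/2}\le e^{\theta(1+\theta)J}.
$$
Take $\theta=\eps/2$ and $H=M^{1-\eps/4}$. Then $(1+\theta)J\le(1-\eps/2)\log M$, and (\ref{EQ:soft}) is at most $3M^{-\eps^2/8}$. The expected total variation is at most half of this.

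For general $s$, put $W^{(k)}=V^{1-k/s}W^{k/s}$ for $k=0,\ldots,s$. Draw $s$ independent blocks of $M$ columns, those of block $k$ from $N_n(0,W^{(k)}-W^{(k-1)})$. Let $\beta$ select one column from each block, uniformly and independently. If $F_k$ is the empirical law of block $k$, the mixture is $N_n(0,W^{(0)})*F_1*\cdots*F_s$. The case $s=1$ bounds the expected distance between $N_n(0,W^{(k-1)})*F_k$ and $N_n(0,W^{(k)})$. Convolution does not increase total variation, so these $s$ bounds add. Some realization of $X$ does at least as well as the expectation. \hfill$\Box$

\medskip
To prove the theorem, it suffices to show that every subsequence has a further subsequence along which the inequalities hold. We may thus assume that the distances appearing below converge in $[0,\infty]$.

\emph{First inequality.} Put $b'=(1+\eps/2)t$ and $b=(1+\eps)t$, both of which exceed $\bar t$ for large $n$. If $D_{b'}\to\infty$, reject when $T_{b'}>D_{b'}^2/2$. The corresponding $S$ has mean zero and variance $2D_{b'}^2$. By Lemma \ref{LEM:T} and Chebyshev's inequality, both errors tend to zero, uniformly in $X$ and $\beta$.

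Otherwise, (\ref{EQ:F2}) shows that the clipped vector $c$ at budget $b$ has $\|c\|_\infty\to0$. Let $d=\lim\|c\|$. If $d=0$, the constant test $\chi=\alpha$ suffices. If $d>0$, Lyapunov's theorem gives $S/(\sqrt2d)\to N(0,1)$ in law. For a fixed $\eta>0$, reject when $T_b>\sqrt2d(z_\alpha+\eta)$. By Lemma \ref{LEM:T}, this test eventually has level $\alpha$, and its power is at least $\Phi(d/\sqrt2-z_\alpha-\eta)-o(1)$, uniformly in $X$ and $\beta$. Now let $\eta\downarrow0$.

\emph{Second inequality.} There is nothing to prove if $D_{(1-\eps)t}\to\infty$. Otherwise, let $c$ be the clipped vector at budget $b=(1-\eps/2)t$. Then $\|c\|_\infty\to0$ by (\ref{EQ:F2}), and $\|c\|\to d\le\lim D_{(1-\eps)t}$. In the coordinates of (\ref{EQ:T}), put
$$
W_0=\diag\{e^{(x_i-c_i)^+}\},\qquad W_1=\diag\{e^{x_i+(x_i-c_i)^-}\}.
$$
Then $W_j\succeq V_j$ and $\log\det(V_j^{-1}W_j)\le b$ for $j=0,1$, and $W_0^{-1}W_1=\diag\{e^{c_i}\}$.

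Take $M=\lfloor p/(2s)\rfloor$. By (A1), $b\le2(1-\eps/4)s\log M$ for large $n$, and $sM^{-\eps^2/128}\to0$. Apply Lemma \ref{LEM:mask}, with $\eps/4$, to both pairs $(V_j,W_j)$. Place the two matrices side by side and fill any remaining columns arbitrarily. On this design, a test of level $\alpha$ has size at most $\alpha+o(1)$ under $N_n(0,W_0)$. Its worst-case power is at most its power under $N_n(0,W_1)$ plus $o(1)$.

Under $N_n(0,W_0)$, the log-likelihood ratio of these two Gaussian laws is $\frac12\sum_i\{(1-e^{-c_i})\xi_i^2-c_i\}$, which converges in law to $N(-d^2/4,d^2/2)$. The Neyman--Pearson lemma and Le Cam's third lemma bound the power by $\Phi(d/\sqrt2-z_\alpha)+o(1)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{THM:set}}

Fix $V^\circ\in\cV$, and give $\cL$ the norm $\|(V^\circ)^{-1/2}A(V^\circ)^{-1/2}\|$. By (A2), $\cV$ lies in a ball of radius $e^{L_n}$. Let $\mathcal N$ be a maximal $(e^{-L_n}/n)$-separated subset of $\cV$. Comparing volumes gives
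$$
|\mathcal N|\le(1+2ne^{2L_n})^K\le e^{4KL_n}\qquad(n\ge3).
$$
Assign to each $V\in\cV$ a nearest point $\bar V\in\mathcal N$. Since $\bar V\succeq e^{-L_n}V^\circ$, we have $(1-1/n)\bar V\preceq V\preceq(1+1/n)\bar V$. This has two consequences. By Pinsker's inequality, $N_n(\mu,V)$ and $N_n(\mu,\bar V)$ are within total variation $O(n^{-1/2})$. By the min--max principle, replacing $V$ by $\bar V$ in either argument of $D_b$ moves each ordered $x_i$ by at most $2/n$, and so moves $D_b$ by at most $2/\sqrt n$.

Put $b=(1+\eps)t$ and $u=5KL_n$. For each unordered pair in $\mathcal N$ with $D_b>4\sqrt u$, fix an order $(V_0,V_1)$. Eliminate $V_0$ if
$$
T_b>\tfrac12\{D_b^2+(\tau_+-\tau_-)(b-\bar t)\},
$$
and eliminate $V_1$ otherwise. Let $\hat{\mathcal S}$ consist of all $V\in\cV$ for which $\bar V$ is never eliminated. Two surviving points of $\mathcal N$ cannot have been compared. Hence any two elements of $\hat{\mathcal S}$ have $D_b\le4\sqrt{5KL_n}+4/\sqrt n\le9\sqrt{KL_n}$ for large $n$.

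For coverage, the total variation bound lets us assume that the true matrix is in $\mathcal N$. Consider one of its comparisons. On the event of Lemma \ref{LEM:T}, it can be eliminated only if
$$
|S|\ge\tfrac12\{D_b^2+(\tau_++\tau_-)(b-\bar t)\}\ge2\|c\|\sqrt u+2\|c\|_\infty u,
$$
where we used $b-\bar t\ge4u$ for large $n$. For $2|\theta|\|c\|_\infty<1$ we have $\log Ee^{\theta S}\le\theta^2\|c\|^2/(1-2|\theta|\|c\|_\infty)$. As in Laurent and Massart (2000), this bounds the probability of the displayed event by $2e^{-u}$. The true matrix is therefore eliminated with probability at most $3|\mathcal N|e^{-u}\le3e^{-KL_n}\to0$. This proves part 1.

For part 2, reject $V_0$ when it is not in the confidence set. For each fixed $\alpha$, this test eventually has level $\alpha$ on every design. By Theorem \ref{THM:power}, the infimum of its power over $X$ and $\beta$ is at most $\Phi(C-z_\alpha)+o(1)$, with $C$ independent of $\alpha$. Letting $\alpha\downarrow0$ shows that this infimum tends to zero. Since $V_1$ is covered uniformly, the claim follows. \hfill$\Box$

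\subsection{Proof of Theorem \ref{THM:CI}}

If $\rho(U,V)\le\delta$, Ostrowski's theorem (Horn and Johnson, 2013) shows that the ordered eigenvalues of $U^{1/2}QU^{1/2}$ are those of $V^{1/2}QV^{1/2}$ multiplied by factors in $[e^{-\delta},e^\delta]$. Hence
\begin{equation}
e^{-\delta}f_V\le f_U\le e^\delta f_V,\qquad e^{-\delta}r(V)\le r(U)\le e^\delta r(V),
\label{EQ:ostr}
\end{equation}
and the same comparison holds for each of the three norms in (\ref{EQ:r}).

\emph{Part 1.} Take any sequence $(X,\beta,V)$ with $V\in\cV_0$. Write $r=r(V)$ and $\xi=V^{-1/2}(y-X\beta)$. By Theorem \ref{THM:set} and (A4), with probability tending to one, $\hat{\mathcal S}$ is non-empty and $\rho(U,V)\le2\delta_n$. The claim about length follows from (\ref{EQ:ostr}).

Call a point of the rounding set a \emph{candidate} if it is within $2\delta_n$ of $V$. For large $n$, the candidates are $(\delta_n/2)$-separated in the norm $\|V^{-1/2}AV^{-1/2}\|$ and lie in a ball of radius $3\delta_n$. So there are at most $13^K$ of them, and they are non-random.

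Fix a candidate $U$ and its matrix $Q$, and put $B=V^{1/2}QV^{1/2}$. The matrices $V^{1/2}Q^\pm V^{1/2}$ are positive semi-definite with norms at most $e^{2\delta_n}a_\pm$. Diagonalize each of them, divide by its norm if it is non-zero, and apply Lemma \ref{LEM:fit} with $x=0$. With probability tending to one, each minimum in (\ref{EQ:est}) falls short of its value at $\mu=X\beta$ by an amount between $0$ and $e^{2\delta_n}\bar t\,a_\pm$. Since $t(a_++a_-)\le r(U)$,
\begin{equation}
|\hat\varphi-\xi^TB\xi|\le\frac t2(a_++a_-)+o_P(r).
\label{EQ:bias}
\end{equation}
As $\tr B=\varphi(V)$, we can write $\xi^TB\xi-\varphi(V)=\sqrt2\|B\|_FZ_B$, where $Z_B$ has mean zero and variance one. Also,
$$
r(U)/2=\frac t2(a_++a_-)+\sqrt2z\|B\|_F+o(r).
$$
Apart from an event of vanishing probability, the interval can therefore lie above $\varphi(V)$ only if, for some candidate,
\begin{equation}
\sqrt2\|B\|_F(Z_B-z)>\eps r/5 .
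\label{EQ:miss}
\end{equation}

Pass to a subsequence along which the number of candidates is constant and each ratio $\|B\|_F/r$ converges. If the limit is zero, (\ref{EQ:miss}) has vanishing probability by Chebyshev's inequality. If it is positive, then $\|B\|=O(r/t)=o(\|B\|_F)$, and $Z_B\to N(0,1)$ in law.

Now take two candidates with positive limits, with matrices $Q,Q'$ and $B,B'$. By (\ref{EQ:ostr}), $f_V(Q)$ and $f_V(Q')$ are at most $e^{4\delta_n}r$, whereas $f_V((Q+Q')/2)\ge r$. The first term of $f_V$ is convex, so
$$
\|B\|_F+\|B'\|_F-\|B+B'\|_F=o(r).
$$
It follows that $\mathrm{Corr}(Z_B,Z_{B'})=\tr(BB')/(\|B\|_F\|B'\|_F)\to1$. Thus all these variables differ from one asymptotically standard normal variable by $o_P(1)$. The union of the events (\ref{EQ:miss}) has probability at most $\Phi(-z)+o(1)=\alpha/2+o(1)$. The other side is treated in the same way.

\emph{Part 2.} Let $\mathcal K_0$ be the set of symmetric matrices $\Delta'$ with $\tr\Delta'_+\le t$ and $\tr\Delta'_-\le t$, and let
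$$
\mathcal K=\{\Delta'+\Delta'':\ \Delta'\in\mathcal K_0,\ \Delta''\mbox{ symmetric},\ \|\Delta''\|_F\le\sqrt8z\}.
$$
This set is convex and compact, and $f_V(Q)=\max_{\Delta\in\mathcal K}\tr(QV^{1/2}\Delta V^{1/2})$. The infimum of $\tr(QA)$ over $Q\in\mathcal Q$ is $\varphi(A)$ if $A\in\cL$, and $-\infty$ for any other symmetric $A$. The minimax theorem therefore gives
\begin{equation}
r(V)=\max\{\varphi(A):\ A\in\cL,\ V^{-1/2}AV^{-1/2}\in\mathcal K\}.
\label{EQ:dual}
\end{equation}
Let $A$ attain the maximum, and let $d$ be the vector of eigenvalues of $\Delta=V^{-1/2}AV^{-1/2}$. By the Hoffman--Wielandt inequality, $d$ is within distance $\sqrt8z$ of a point of $\mathcal C_t$. Multiplying both vectors coordinatewise by factors in $[0,\theta]$ shows that
\begin{equation}
D_{\theta t}(V,V+\kappa A)\le\theta\sqrt8z\quad\mbox{if }\kappa>0\mbox{ and }|\log(1+\kappa d_i)|\le\theta|d_i|\mbox{ for all }i .
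\label{EQ:scale}
\end{equation}

We claim that $\|\Delta\|\le3\delta_n/2$ for large $n$. If not, choose $\kappa<1$ with $\kappa\|\Delta\|=3\delta_n/2$. Then $\delta_n<\rho(V,V+\kappa A)\le2\delta_n$, so $V+\kappa A\in\cV$. By (\ref{EQ:scale}) with $\theta=2$, we have $D_{2t}(V,V+\kappa A)\le2\sqrt8z$. This contradicts (A4), because $L_n\to\infty$.

Hence $V_1=V+(1-\eps/2)A$ lies in the given neighborhood, and for large $n$, (\ref{EQ:scale}) applies to it with $\theta=1-\eps/4$. Moreover, $\varphi(V_1)-\varphi(V)=(1-\eps/2)r(V)>(1-\eps)r(V_1)$ for large $n$.

Suppose that a valid interval of length at most $(1-\eps)r(\cdot)$ exists, and reject $V$ when $\underline\varphi>\varphi(V)$. For any fixed $\alpha'\in(\alpha/2,1)$, this test eventually has level $\alpha'$ on every design. Under $V_1$ it rejects whenever $\overline\varphi\ge\varphi(V_1)$ and the length bound holds, so its power is at least $\Phi(z)-o(1)$. Theorem \ref{THM:power} then gives $z\le2(1-\eps/4)z-z_{\alpha'}$. This is false when $\alpha'$ is close to $\alpha/2$. \hfill$\Box$

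\begin{remark}\label{REM:clip}
Let $Q$ minimize $f_V$, and write the maximizer in (\ref{EQ:dual}) as $\Delta=\Delta'+\Delta''$. Since $\tr(B\Delta)=f_V(Q)$, we have $\Delta''=\sqrt8zB/\|B\|_F$, and $\Delta'$ maximizes $\tr(B\,\cdot)$ over $\mathcal K_0$. So $\Delta'$ is the Frobenius projection of $\Delta$ onto $\mathcal K_0$. This projection acts on the eigenvalues, and $B$ is therefore proportional to $\Delta$ with its eigenvalues clipped at budget $t$.
\end{remark}

\subsection{Proof of Proposition \ref{PROP:bal}}

For part 1, (A1)--(A3) hold with $K=2$ and $L_n\asymp\log n$. For a null matrix $V_0$ and an alternative $V_1$, the vector $x$ has $I$ entries equal to some $a'$ and $n-I$ entries equal to some $a$, with $a'-a\ge\log(1+m\vartheta)$. If $D_b\le H$, then (\ref{EQ:D}) and the Cauchy--Schwarz inequality give $Ia'\le b+H\sqrt I$ and $-(n-I)a\le b+H\sqrt{n-I}$. With $b=(1+\eps)t$ and $H=9\sqrt{2L_n}$, this forces
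$$
a'-a\le(1+\eps)\kappa m/(m-1)+o(1).
$$
Above the threshold this is impossible for small $\eps$. So the set of Theorem \ref{THM:set} cannot meet both hypotheses, and we reject when it contains no null matrix.

Below the threshold, take $V_0=\Id$, $a'=\theta t/I$ and $a=-\theta t/(n-I)$, with $\theta<1$ close to one. For large $n$ this defines an alternative with $D_{\theta t}=0$, and Theorem \ref{THM:power} applies.

For part 2, put $\nu=\min_k\nu_k$. The same use of the Cauchy--Schwarz inequality gives (A4) with $\delta_n=2t/\nu+9\sqrt{KL_n/\nu}$, which tends to zero because $L_n=o(t)$. The constraints defining $\mathcal Q$ are $\tr(BP_k)=g_k\omega_k$. They imply $\|B_\pm\|\ge\max_kg_k^\pm\omega_k/\nu_k$ and $\|B\|_F^2\ge\sum_kg_k^2\omega_k^2/\nu_k$. All three bounds are attained by $B=\sum_kg_k\omega_kP_k/\nu_k$. \hfill$\Box$

\subsection{Proof of Proposition \ref{PROP:plug}}

As in the proof of Theorem \ref{THM:CI}, comparing volumes shows that, with probability arbitrarily close to one, $U$ belongs to a non-random set of bounded size. This set lies at bounded distance from $V$ in part 1, and at distance at most $2\delta_n$ in part 2. Fix one of its points, and put $B=V^{1/2}QV^{1/2}$. By (\ref{EQ:ostr}), $t\|B\|+\|B\|_F=O(r(V))$. We have
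$$
\check\varphi=\xi^TB\xi-2\xi^TBh+h^TBh .
$$
Consider $N$ fixed subspaces of dimension at most $k$. By Gaussian concentration, with probability at least $1-e^{-u}$, the projection of $B\xi$ onto each of them has norm at most
$$
\|B\|\big(\sqrt k+\sqrt{2\log N+2u}\big).
$$
If $h$ lies in one of these subspaces, $|\xi^TBh|$ is at most $\|h\|$ times this bound.

In part 1, use the spans of $O(s)$ columns of $V^{-1/2}X$, for which $\log N=O(t)$. Both $\xi^TBh$ and $h^TBh$ are then $O_P(t\|B\|)$, and $\xi^TB\xi-\varphi(V)=O_P(\|B\|_F)$. This proves part 1.

In part 2, use the spans of the true columns together with $\lfloor\eta s\rfloor$ others, for an arbitrarily small fixed $\eta>0$. Then $2\log N\le\eta t$ and $k\le2s=o(t)$, so $\xi^TBh=o_P(r(V))$. Also $-\|B_-\|\|h\|^2\le h^TBh\le\|B_+\|\|h\|^2$, and $\|B_\pm\|\le e^{2\delta_n}a_\pm$. Hence $\check\varphi-t(a_+-a_-)/2$ satisfies (\ref{EQ:bias}), and the rest of that proof is unchanged. \hfill$\Box$

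\subsection{Proof of Proposition \ref{PROP:unbal}}

Let $Y_i$ be $\sqrt{n_i}$ times the mean response of group $i$. These variables are independent and normal, with variances $v_i=1+\psi n_i$. They are independent of the within-group contrasts, whose law does not involve $\psi$. Since $1/2<\gamma<1$,
\begin{equation}
n_k\asymp(I/k)^\gamma,\qquad\sum_{i\le k}n_i\asymp kn_k,\qquad\sum_{i>k}n_i^2=O(kn_k^2).
\label{EQ:sums}
\end{equation}

\emph{Part 1.} Take $k=\min(\lceil t^2\rceil,I)$, so that $\psi^*\asymp t/(kn_k)$. Let $G=\{i:k/2<i\le k\}$, and define
$$
\tilde\psi=\Big\{\min_\mu\sum_{i\in G}(Y_i-\mu_i)^2-|G|\Big\}\Big/\sum_{i\in G}n_i ,
$$
where $\mu$ ranges over the mean vectors of $Y$ allowed by $\cM$. Since $t\le k$, the variances $v_i$ with $i\in G$ are bounded on the stated range of $\psi$. By Lemma \ref{LEM:fit} with $x=0$, the minimum differs by $O_P(t)$ from its value at the true mean. Hence
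$$
\tilde\psi-\psi=O_P\big((t+\sqrt k)/(kn_k)\big)=O_P(\psi^*).
$$

For the testing claim, the non-zero entries of $x$ are $x_i=\log(1+\psi n_i)\le\psi n_i$. If $\psi=o(\psi^*)$, then (\ref{EQ:sums}) gives $\sum_{i\le k}x_i=o(t)$. The sum $\sum_{i>k}x_i^2$ is zero if $k=I$, and is $o(t^2/k)=o(1)$ otherwise. Thus $D_{t/2}\to0$, and Theorem \ref{THM:power} applies.

\emph{Part 2.} Put $g=\lfloor(\log p)/8\rfloor$ and $J=sg\asymp t$. Split the groups $J+1,\ldots,2J$ into $s$ blocks of $g$ groups. For $j\le s$, let covariate $j$ equal $\sqrt{n/(gn_i)}$ on each group $i$ of block $j$ and zero elsewhere, and let $\beta_j=\sqrt{g/n}$. Let the other covariates be any normalized covariates that are centered within groups, with zero coefficients. They do not enter the stationarity conditions for $\beta_1,\ldots,\beta_s$ or $\psi$.

When $\psi=0$, each $Y_i$ has variance one. Its mean is one for $J<i\le2J$ and zero otherwise. Let $Y^{(j)}$ be the subvector for block $j$. Since $\log s=o(g)$, Gaussian concentration gives $\max_j\|Y^{(j)}\|\le2.1\sqrt g$ with probability tending to one. We work on this event.

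Consider any stationary point, and suppose that $\hat\beta_j\ne0$ for some $j\le s$. On block $j$, let $\Lambda=\diag\{1+\hat\psi n_i\}$, and let $w$ be the vector with all entries $\sqrt{n/g}$. Then $\Lambda\succeq\Id$, and its condition number is at most $n_J/n_{2J}\le3$. Stationarity in $\beta_j$ gives
\begin{equation}
\mathrm{sgn}(\hat\beta_j)\,w^T\Lambda^{-1}Y^{(j)}-|\hat\beta_j|\,w^T\Lambda^{-1}w=np_\lambda'(|\hat\beta_j|)\ge0 .
\label{EQ:kkt}
\end{equation}
By the Cauchy--Schwarz inequality, $|\hat\beta_j|\le\sqrt{3/n}\,\|Y^{(j)}\|\le1.3\sqrt{\log p/n}<\lambda$. So the right side of (\ref{EQ:kkt}) equals $n\lambda$ for both penalties. The left side is at most $\sqrt n\|Y^{(j)}\|<n\lambda$, which is a contradiction. Hence $\hat\beta_1=\cdots=\hat\beta_s=0$.

At such a point, with $\zeta_i=Y_i^2-EY_i^2$,
$$
2\frac{\partial l_n}{\partial\psi}=\sum_{J<i\le2J}\frac{n_i}{v_i^2}-\sum_{i=1}^I\frac{\psi n_i^2}{v_i^2}+\sum_{i=1}^I\frac{n_i\zeta_i}{v_i^2}.
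$$
Let $0\le\psi\le c_1/n_J$ with $c_1\le1$. The first sum is at least $Jn_J/12$. For a fixed $\eta\in(0,1)$, (\ref{EQ:sums}) bounds the second sum by
$$
\sum_{i\le\eta J}n_i+\psi\sum_{i>\eta J}n_i^2\le C_\gamma(\eta^{1-\gamma}+c_1\eta^{1-2\gamma})Jn_J .
$$
This is at most $Jn_J/24$ if first $\eta$ and then $c_1$ are chosen small enough.

The weights $v_i^{-2}$ lie in $[0,1]$ and are monotone in $i$. By summation by parts, the third sum is at most $2\max_k|\sum_{i\le k}n_i\zeta_i|$ in absolute value, for all $\psi$ at once. Since $\mathrm{Var}(\zeta_i)\le6$, Kolmogorov's inequality shows that this bound is $O_P(I^\gamma)=o_P(Jn_J)$.

So, with probability tending to one, $\partial l_n/\partial\psi>0$ on all of $[0,c_1/n_J]$. This interval then contains no stationary point, including the boundary point $\psi=0$. Therefore $\hat\psi>c_1/n_J\asymp(t/I)^\gamma$. \hfill$\Box$

\begin{thebibliography}{99}
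\bibitem{} Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37.
\bibitem{} Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42.
\bibitem{} Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22.
\bibitem{} Fan, J., Guo, S. and Hao, N. (2012). Variance estimation using refitted cross-validation in ultrahigh dimensional regression. \emph{J. R. Stat. Soc. B} 74.
\bibitem{} Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96.
\bibitem{} Fan, Y. and Li, R. (2012). Variable selection in linear mixed effects models. \emph{Ann. Statist.} 40.
\bibitem{} Ghosh, A. and Thoresen, M. (2016). Non-concave penalization in linear mixed-effects models and regularized selection of fixed effects. arXiv preprint.
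\bibitem{} Han, T. S. and Verd\'u, S. (1993). Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory} 39.
\bibitem{} Horn, R. A. and Johnson, C. R. (2013). \emph{Matrix Analysis}, 2nd ed. Cambridge University Press.
\bibitem{} Huber, P. J. (1965). A robust version of the probability ratio test. \emph{Ann. Math. Statist.} 36.
\bibitem{} Huber, P. J. (1968). Robust confidence limits. \emph{Z. Wahrsch. Verw. Gebiete} 10.
\bibitem{} Huber, P. J. and Strassen, V. (1973). Minimax tests and the Neyman--Pearson lemma for capacities. \emph{Ann. Statist.} 1.
\bibitem{} Joseph, A. and Barron, A. R. (2014). Fast sparse superposition codes have near exponential error probability for $R<C$. \emph{IEEE Trans. Inform. Theory} 60.
\bibitem{} Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28.
\bibitem{} Law, M. and Ritov, Y. (2019). Estimating the random effect in big data mixed models. arXiv:1907.11958.
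\bibitem{} Li, S., Cai, T. T. and Li, H. (2019). Inference for high-dimensional linear mixed-effects models: a quasi-likelihood approach. arXiv:1907.06116.
\bibitem{} Rao, C. R. (1971). Estimation of variance and covariance components: MINQUE theory. \emph{J. Multivariate Anal.} 1.
\bibitem{} Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.
\bibitem{} Schelldorfer, J., B\"uhlmann, P. and van de Geer, S. (2011). Estimation for high-dimensional linear mixed-effects models using $\ell_1$-penalization. \emph{Scand. J. Statist.} 38.
\bibitem{} Venkataramanan, R., Sarkar, T. and Tatikonda, S. (2014). Lossy compression via sparse linear regression: computationally efficient encoding and decoding. \emph{IEEE Trans. Inform. Theory} 60.
\bibitem{} Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. \emph{Electron. J. Stat.} 6.
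\bibitem{} Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli} 24.
\bibitem{} Wyner, A. D. (1975). The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory} 21.
\end{thebibliography}

\end{document}
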